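\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\card}{Card}

\title{\textbf{An elementary proof of the block thresholding rates\\
for weighted densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navarro, Chesneau and Fadili bounded the $\Lp_p$ risk, over Besov balls, of a
plug-in block thresholding estimator of a weighted density $g=w(F)f$. Their
argument quotes the corresponding theorem for $f$, which contains the
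difficulty. We give a short proof of both results from first principles, for
the same estimator, every $p\ge1$ and the whole range of Besov parameters.
Neither Talagrand's inequality nor Rosenthal's is needed. The noise in a block
is controlled by expanding one power of a sum and counting its terms. After
that, the proof is deterministic.

\medskip
\noindent{\bf Key words and phrases:} Weighted density, block thresholding,
wavelets, $\Lp_p$ risk, Besov balls, moment method.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem statement}
Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$ with
density $f$ and distribution function $F$, both unknown. Given a weight
$w:[0,1]\to[0,\infty)$, one wishes to recover
\[
g(x)=w(F(x))f(x).
\]
\citet[Theorem 3.1]{ncf} obtained rates of convergence for an adaptive wavelet
estimator of $g$. The purpose of this note is to prove their theorem by simpler
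means.

\subsection{Motivating examples}
Both of the following situations are taken from \citet{ncf}.

\begin{example}[Order statistics]\label{ex:order}
The $i$-th smallest of $d$ independent copies of $X$ has density $w(F)f$ with
$w(u)=i\binom{d}{i}u^{i-1}(1-u)^{d-i}$.
\end{example}

\begin{example}[Random maxima]\label{ex:max}
If $N\ge1$ is a random integer independent of the copies of $X$, the largest of
the first $N$ copies has density $w(F)f$ with $w(u)=\E(Nu^{N-1})$.
\end{example}

\subsection{Previous work}
Wavelet thresholding of densities was analysed by \citet{djkp96}, and
thresholding by blocks by \citet{hkp} and \citet{cai}. The $\Lp_p$ form of the
block rule is due to \citet{pt}.

\citet{ncf} bound the risk for $g$ by the risks for $f$ and $F$. They treat $F$
with Rosenthal's inequality and take the bound for $f$ from
\citet[Theorem 4.1]{ches10}. The established route to such bounds has two
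parts. A general theorem of \citet{ches08} derives the rates from a moment
condition on each empirical coefficient and a deviation condition on each
block. The two conditions are then checked in the model at hand. For the
second, the block norm is written by duality as the supremum of an empirical
process, Talagrand's inequality is applied, and the expected symmetrized
supremum is bounded with the inequalities of Khintchine and Rosenthal. Our
description follows \citet[Section 4]{ches07}, where this verification is
written out for regression with random design.

\subsection{Contributions and relation to prior work}
We replace both parts by direct arguments. The main point is the proof of
Lemma~\ref{lem}. It expands the $m$-th power of $\sum_k|\xi_k|^p$, where the
$\xi_k$ are the normalized errors in a block and $m\approx\log n$. Each term is
bounded through the Laplace transform of a \emph{scalar} sum of independent
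variables, and the terms are summed by a one-line recursion. The argument is
the same for all $p\ge1$, and it shows where the block length
$(\log n)^{\max(p,2)/2}$ comes from. It produces a single event on which every
block, including those beyond the finest estimated level, obeys the same
deterministic inequality. No separate moment condition or bias calculation is
then required.

The deviation bound that results from the lemma is of a known type. It is the
proof that we have not seen elsewhere. The other ideas have precedents.
Arguing deterministically on an event of small noise, and summing geometric
series on either side of a critical level, go back to \citet{djkp95} and
\citet{dj}; see \citet{gn} for densities. The blockwise minimum of signal and
noise is the oracle quantity of \citet{cai}, and a pathwise version for
Euclidean soft thresholding appears in \citet[Lemma C.1]{kn}. In Gaussian white
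noise, \citet{sh} uses the triangle inequality across levels and controls
$\ell_p$ norms of independent noise by high moments, through the
Marcinkiewicz--Zygmund inequality. Inequality \eqref{eq:laplace} is the usual
first step towards Bernstein's inequality. The final plug-in decomposition is
that of \citet{ncf}.

\subsection{Paper organization}
Section~\ref{sec:wav} fixes the notation and recalls the estimator.
Section~\ref{sec:rates} contains the theorem, its proof and an application.

\section{Wavelet estimators}\label{sec:wav}
Throughout, $1\le p<\infty$ and $b>0$. We write $\|\cdot\|_p$ for the norm of
$\Lp_p([-b,b])$ and $|\cdot|_p$ for the $\ell_p$ norm of a vector. The letter
$C$ denotes constants that may change from line to line and depend neither on
$n$, nor on the indices $j,k$, nor on the choice of $f$ in the class considered.

\subsection{Wavelets and Besov balls}
Let $\phi_{j,k}$ and $\psi_{j,k}$ ($j\ge\tau$, $k\in\Lambda_j$) be the
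Daubechies $\mathrm{db}_{2R}$ system on $[-b,b]$, $R\ge2$, periodized or
corrected at the boundary. The cardinality of $\Lambda_j$ is of order $2^j$.
For each $\ell\ge\tau$, the $\phi_{\ell,k}$ and the $\psi_{j,k}$ with
$j\ge\ell$ together form an orthonormal basis of $\Lp_2([-b,b])$. The
generating functions are bounded and compactly supported, so for
$h\in\{\phi,\psi\}$,
\begin{equation}\label{eq:local}
\sup_x\sum_{k}|h_{j,k}(x)|\le C2^{j/2},\qquad \|h_{j,k}\|_1\le C2^{-j/2}.
\end{equation}
Integrating H\"older's inequality
$|\sum_k u_kh_{j,k}|^p\le(\sum_k|h_{j,k}|)^{p-1}\sum_k|u_k|^p|h_{j,k}|$ gives
\begin{equation}\label{eq:level}
\Big\|\sum_k u_kh_{j,k}\Big\|_p^p\le C2^{j(p/2-1)}|u|_p^p .
\end{equation}

Let $\alpha_j$ and $\beta_j$ be the vectors with entries
$\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. For
$s\in(0,R)$ and $q,r\in[1,\infty]$, put
\[
\sigma=s+\frac12-\frac1q,\qquad a_j=2^{j\sigma}|\beta_j|_q .
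\]
Membership of $f$ in the Besov ball $B^s_{q,r}(M)$ means that
$|\alpha_\tau|_q+|(a_j)_{j\ge\tau}|_r\le M^*$, with $M^*$ determined by $M$.

\subsection{Plug-in block wavelet estimator}
Let $\rho=\max(p,2)/2$ and, for a constant $\kappa>0$,
\[
L=\lfloor(\log n)^\rho\rfloor,\qquad
j_1=\lfloor\rho\log_2\log n\rfloor,\qquad
j_2=\lfloor\log_2(n/\log n)\rfloor,\qquad
t=\kappa L^{1/p}n^{-1/2}.
\]
We take $n\ge3$ with $\tau\le j_1\le j_2$, so that the estimator is defined.
Note that $L/2\le2^{j_1}\le2L$.

For $j\ge j_1$, let $\mathcal U_j$ be a partition of $\Lambda_j$ into blocks of
$L$ indices. One block may be shorter if $L$ does not divide $\card\Lambda_j$.
Thus $\card\mathcal U_j\le C2^j/L$. Set
\[
\hat\alpha_{j_1,k}=\frac1n\sum_{i=1}^n\phi_{j_1,k}(X_i),\qquad
\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(X_i)\quad(j_1\le j\le j_2),
\]
and write $\beta_{j,U}$ and $\hat\beta_{j,U}$ for the restrictions to a block
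$U$. The estimator of \citet{ncf} is $\hat g=w(\hat F)\hat f$, where $\hat F$
is the empirical distribution function and
\begin{equation}\label{eq:fhat}
\hat f=\sum_{k\in\Lambda_{j_1}}\hat\alpha_{j_1,k}\phi_{j_1,k}
+\sum_{j=j_1}^{j_2}\sum_{U\in\mathcal U_j}
\one_{\{|\hat\beta_{j,U}|_p\ge t\}}\sum_{k\in U}\hat\beta_{j,k}\psi_{j,k}.
\end{equation}
By \eqref{eq:local}, the empirical coefficients of level $j$ are at most
$C2^{j/2}$ in absolute value. Hence, whatever the sample,
\begin{equation}\label{eq:crude}
\sup_x|\hat f(x)|\le C\sum_{j=j_1}^{j_2}2^j\le Cn .
\end{equation}

\section{Estimator convergence rates}\label{sec:rates}
The assumptions are those of \citet{ncf}.
\begin{enumerate}
\item[\bf(A.1)] $f$ vanishes outside $[-b,b]$.
\item[\bf(A.2)] $f\le C_1$.
\item[\bf(A.3)] $w$ is Lipschitz on $[0,1]$, with constant $C_2$.
\end{enumerate}

\begin{theorem}[Navarro, Chesneau and Fadili]\label{thm}
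Let $p\ge1$. There is a constant $\kappa_0$, depending only on $p$, $C_1$ and
the wavelet basis, with the following property. Fix $\kappa\ge\kappa_0$, $M>0$,
$q,r\in[1,\infty]$ and $s\in(1/q,R)$. Under {\rm(A.1)--(A.3)}, uniformly over
$f\in B^s_{q,r}(M)$,
\[
\E\|\hat g-g\|_p^p\le C\varphi_{n,p},
\]
where, with $\varepsilon=qs-(p-q)/2$ and $s'=s-1/q+1/p$,
\[
\varphi_{n,p}=
\begin{cases}
n^{-sp/(2s+1)} & \text{if } q\ge p,\\[2pt]
(\log n/n)^{sp/(2s+1)} & \text{if } q<p,\ \varepsilon>0,\\[2pt]
(\log n/n)^{s'p/(2(s-1/q)+1)} & \text{if } \varepsilon<0,\\[2pt]
(\log n/n)^{s'p/(2(s-1/q)+1)}(\log n)^{p-q/r} & \text{if } \varepsilon=0.
\end{cases}
\]
\end{theorem}

The original statement also lists the case $\varepsilon=0$, $p\le q/r$. This
case is empty, since $\varepsilon=0$ forces $p>q\ge q/r$. The original
statement leaves the size of $\kappa$ implicit. Remark~\ref{rem:kappa} shows
that a lower bound on $\kappa$ cannot be omitted.

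For a bounded function $v$, write
$G(v)=n^{-1/2}\sum_{i=1}^n\big(v(X_i)-\E v(X)\big)$. Then
\begin{equation}\label{eq:laplace}
\E e^{G(v)}\le\exp\big(e^\lambda\,\E[v(X)^2]\big)
\qquad\text{whenever }\sup|v|\le\lambda\sqrt n .
\end{equation}
Indeed, $e^z\le1+z+e^\lambda z^2$ for $|z|\le\lambda$. So $Z=v(X)/\sqrt n$
satisfies $\E e^{Z}\le\exp(\E Z+e^\lambda\E Z^2)$, and \eqref{eq:laplace}
follows by independence. The next lemma turns this scalar bound into a bound
for a whole block.

\begin{lemma}\label{lem}
Let $h\in\{\phi,\psi\}$, $j_1\le j\le j_2$, $U\subseteq\Lambda_j$,
$\xi_k=G(h_{j,k})$ and $m=\lceil\log n\rceil$. Under {\rm(A.1)} and {\rm(A.2)},
\[
\E\Big[\Big(\sum_{k\in U}|\xi_k|^p\Big)^m\Big]\le C^m(\card U+L)^m,
\]
where $C$ depends only on $p$, $C_1$ and the basis.
\end{lemma}

\begin{proof}
Expand the power. Each word $(k_1,\dots,k_m)\in U^m$ contributes
$\E\prod_k|\xi_k|^{p\nu_k}$, where $\nu_k$ is the number of occurrences of the
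letter $k$ in the word. Note that $\sum_k\nu_k=m$.

\emph{One word.} For an integer $\nu\ge1$ and a real $y$, we have
$(\sqrt\nu\,|y|/p)^\nu\le\nu!\,e^{\sqrt\nu|y|/p}$ and $\nu!\le\nu^\nu$. Hence
\[
|y|^{p\nu}\le p^{p\nu}(\nu!)^{p/2}e^{\sqrt\nu\,|y|}.
\]
Multiplying over the letters that occur, and using $p/2\le\rho$, we get
\[
\E\prod_k|\xi_k|^{p\nu_k}\le
p^{pm}\Big(\prod_k(\nu_k!)^\rho\Big)\sum_u\E\exp\Big(\sum_ku_k\xi_k\Big),
\]
where $u$ runs over the at most $2^m$ vectors with $u_k=\pm\sqrt{\nu_k}$. Now
$\sum_ku_k\xi_k=G(v)$ with $v=\sum_ku_kh_{j,k}$. By \eqref{eq:local} and
$2^j\le n/\log n$, and then by (A.2) and orthonormality,
\[
\sup|v|\le C\sqrt m\,2^{j/2}\le C\sqrt n,\qquad
\E[v(X)^2]\le C_1|u|_2^2=C_1m .
\]
So \eqref{eq:laplace} gives $\E e^{G(v)}\le e^{Cm}$. The word therefore
contributes at most $C^m$ times its \emph{weight} $\prod_k(\nu_k!)^\rho$.

\emph{All words.} The empty word has weight $1$. Appending the letter $k$ to a
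word multiplies its weight by $(\nu_k+1)^\rho$. Since $\rho\ge1$, every word of
length less than $m$ satisfies
\[
\sum_{k\in U}(\nu_k+1)^\rho\le\card U+\sum_{k\in U}(2\nu_k)^\rho
\le\card U+(2m)^\rho .
\]
By induction on the length, the words of length $m$ have total weight at most
$(\card U+(2m)^\rho)^m$. Finally, $(2m)^\rho\le CL$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
By \eqref{eq:crude}, finitely many values of $n$ can be absorbed in the
constant, so let $n$ be large. If $\varepsilon\le0$, then $p\ge q+2qs>2$, and
so $s'<\sigma$. In all four cases, therefore,
$\varphi_{n,p}\ge n^{-\gamma p}$ for some $\gamma<1/2$. Consequently
\begin{equation}\label{eq:negl}
(L/n)^{p/2}\le C\varphi_{n,p}.
\end{equation}

\medskip\noindent\emph{Step 1: one event.} Let $\mathcal E$ be the event that
$|\hat\alpha_{j_1}-\alpha_{j_1}|_p\le t/2$ and
\begin{equation}\label{eq:good}
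|\hat\beta_{j,U}-\beta_{j,U}|_p\le t/2
\end{equation}
for all $j_1\le j\le j_2$ and $U\in\mathcal U_j$. These are at most $Cn$
conditions. Each has the form $\sum_k|\xi_k|^p\le(\kappa/2)^pL$, with at most
$CL$ terms in the sum. By Lemma~\ref{lem} and Markov's inequality, each fails
with probability at most $(C_*/\kappa)^{pm}$, where $C_*$ depends only on $p$,
$C_1$ and the basis. For $\kappa\ge\kappa_0:=e^3C_*$ this is at most $n^{-3p}$.
With \eqref{eq:crude} and (A.2), we obtain
\begin{equation}\label{eq:bad}
\E\big(\|\hat f-f\|_p^p\,\one_{\mathcal E^c}\big)
\le Cn^p\cdot n\cdot n^{-3p}\le Cn^{-p}.
\end{equation}
Steps 2 and 3 take place on $\mathcal E$.

\medskip\noindent\emph{Step 2: one inequality for all blocks.} Put
$\hat\beta_{j,k}=0$ for $j>j_2$, so that the sum in \eqref{eq:fhat} may run
over all $j\ge j_1$. Then \eqref{eq:good} also holds for $j>j_2$, because
$\sigma>1/2$ gives, for large $n$,
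\[
|\beta_{j,k}|\le M^*2^{-j\sigma}\le M^*(\log n/n)^\sigma\le\kappa n^{-1/2}/2 .
\]
By \eqref{eq:good}, the $\ell_p$ error on a kept block is at most
$t/2\le|\beta_{j,U}|_p$, and the error on a discarded block equals
$|\beta_{j,U}|_p\le3t/2$. In both cases it is at most
$\frac32\min(|\beta_{j,U}|_p,t)$. Expand $\hat f-f$ in the basis and apply
\eqref{eq:level} to each level. The triangle inequality yields
\begin{equation}\label{eq:oracle}
\|\hat f-f\|_p\le C\sqrt{L/n}+C\sum_{j\ge j_1}e_j,\qquad
e_j^p:=2^{j(p/2-1)}\sum_{U\in\mathcal U_j}\min(|\beta_{j,U}|_p,t)^p .
\end{equation}
The first term comes from the scaling coefficients, since
$2^{j_1(1/2-1/p)}t\le C\sqrt{L/n}$. (The expansion converges in $\Lp_2$, hence
almost everywhere along a subsequence, so Fatou's lemma justifies the infinite
sum.)

\medskip\noindent\emph{Step 3: summing over the levels.} We show that
$(\sum_je_j)^p\le C\varphi_{n,p}$. If $q>p$, H\"older's inequality gives
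$2^{j(s+1/2-1/p)}|\beta_j|_p\le Ca_j$. This reduces the claim to the case
$q=p$, in which only $s>0$ is used below. So assume $q\le p$.

The quantity $\min(x,t)^p$ is at most each of $t^p$, $t^{p-q}x^q$ and $x^p$.
Since $\card\mathcal U_j\le C2^j/L$, $|\cdot|_p\le|\cdot|_q$ and $a_j\le M^*$,
these three bounds give, respectively,
\[
\text{(i)}\ \ e_j^p\le C(2^j/n)^{p/2},\qquad
\text{(ii)}\ \ e_j^p\le a_j^q\,t^{p-q}2^{-j\varepsilon},\qquad
\text{(iii)}\ \ e_j^p\le C2^{-js'p}.
\]
Here we used $\varepsilon=q\sigma-p/2+1$ and $s'p=p\sigma-p/2+1$.

\emph{Suppose $\varepsilon>0$}, which includes the case $q=p$. Define the real
number $J$ by $2^{J(2s+1)}=nL^{2/q-2/p}$, so that
$t^{p-q}2^{-J\varepsilon}=\kappa^{p-q}(2^J/n)^{p/2}$. Use (i) for $j\le J$ and
(ii) for $j>J$. Both bounds decay geometrically away from $J$, whence
\begin{equation}\label{eq:dense}
\Big(\sum_je_j\Big)^p\le C(2^J/n)^{p/2}
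=C\big(n^{-sp}L^{(p-q)/q}\big)^{1/(2s+1)}.
\end{equation}
For $q=p$ this is the claim. For $q<p$ the claim follows from
$\rho(p-q)/q<sp$. This inequality is equivalent to $\varepsilon>0$ when
$p\ge2$, and it follows from $s>1/q$ when $p<2$.

\emph{Suppose $\varepsilon\le0$.} Then $p>2$, so $t\le\kappa\sqrt{\log n/n}$.
Define $J$ by $2^{-J\sigma}=t$, so that
\[
t^{p-q}2^{-J\varepsilon}=2^{-Js'p}\le C(\log n/n)^{s'p/(2\sigma)},
\qquad 2\sigma=2(s-1/q)+1 .
\]
By (iii), $\sum_{j>J}e_j\le C2^{-Js'}$. If $\varepsilon<0$, then (ii) gives a
geometric series, and $\sum_{j\le J}e_j\le C2^{-Js'}$ as well. If
$\varepsilon=0$, then (ii), $J\le C\log n$ and H\"older's inequality with
exponent $pr/q>1$ give
\[
\sum_{j_1\le j\le J}e_j\le2^{-Js'}\sum_{j_1\le j\le J}a_j^{q/p}
\le C2^{-Js'}(\log n)^{1-q/(pr)} .
\]
Taking $p$-th powers proves the claim in both cases.

Together with \eqref{eq:negl}, \eqref{eq:bad} and \eqref{eq:oracle}, the claim
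shows that $\E\|\hat f-f\|_p^p\le C\varphi_{n,p}$.

\medskip\noindent\emph{Step 4: from $f$ to $g$.} By (A.2) and (A.3),
\[
|\hat g-g|\le(\sup w)\,|\hat f-f|+C_1C_2\,|\hat F-F| .
\]
Applying \eqref{eq:laplace} to $v=\pm\one_{(-\infty,x]}$ gives
$\E\exp(\sqrt n\,|\hat F(x)-F(x)|)\le2e^e$ for every $x$. Since $y^p\le p^pe^y$
for $y\ge0$, integration over $[-b,b]$ gives
$\E\|\hat F-F\|_p^p\le Cn^{-p/2}$. By \eqref{eq:negl}, the theorem follows.
\end{proof}

\begin{remark}[A smaller logarithm]
When $q<p$ and $\varepsilon>0$, all terms other than \eqref{eq:dense} are
$O((L/n)^{p/2})$. The proof thus gives
\[
\E\|\hat g-g\|_p^p\le Cn^{-sp/(2s+1)}(\log n)^{\rho(p-q)/(q(2s+1))},
\]
in which the power of $\log n$ is strictly smaller than in $\varphi_{n,p}$. For
$p=2$ this is the power found by \citet{cai} in Gaussian regression.
\end{remark}

\begin{remark}[The threshold cannot be arbitrary]\label{rem:kappa}
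Take $p=2$, $w=1$ and $f$ uniform on $[-b,b]$. Then $\beta_{j_2,k}=0$ and
$\E\hat\beta_{j_2,k}^2=1/(2bn)$. By Bessel's inequality and
$y^2\one_{\{y\ge t\}}\ge y^2-t^2$ for $y\ge0$,
\[
\E\|\hat g-g\|_2^2
\ge\sum_{U\in\mathcal U_{j_2}}\big(\E|\hat\beta_{j_2,U}|_2^2-t^2\big)
\ge\Big(\frac1{2b}-\kappa^2\Big)\frac{\card\Lambda_{j_2}}n-\frac{\kappa^2L}n .
\]
If $\kappa^2<1/(2b)$, the right-hand side is of order $1/\log n$, so no
polynomial rate holds.
\end{remark}

\subsection{An illustrative application}
In Example~\ref{ex:order} the weight is a polynomial, so (A.3) holds. In
Example~\ref{ex:max}, termwise differentiation gives
$0\le w'\le\E(N(N-1))$ on $[0,1)$. Theorem~\ref{thm} therefore applies as soon
as $\E N^2<\infty$. This covers the constant, geometric and shifted Poisson
laws of $N$ considered by \citet{ncf}, whose paper also reports on the
numerical behaviour of $\hat g$.

\end{document}
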